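# A short proof of the budget allocation theorem in constrained reinforcement learning, with its approximation error made explicit

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Jia gave a closed-form rule for dividing a simulation budget among actions. They stated that it asymptotically maximizes the approximate probability of correctly selecting the best feasible action (APCS). Their proof uses a Lagrangian, a case analysis, and the assumption that the best action is sampled far more often than its feasible competitors. We replace it by three elementary inequalities. For fixed nondegenerate Gaussian parameters and at least two feasible actions, the APCS of the unchanged rule tends to one, and its error exponent is at least $(1+\varepsilon)^{-2}$ times the optimal one. The explicit number $\varepsilon$ tends to zero under their assumption, provided that the noise ratios stay bounded. The factor is sharp to first order, so exact optimality of the exponent for a fixed problem is false in general. A one-variable argument also identifies the exact limiting allocation.

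**Keywords** constrained reinforcement learning, optimal computing budget allocation, probability of correct selection, error exponent

## 1 Introduction

In constrained reinforcement learning, both the value and the feasibility of an action may have to be estimated by simulation. The learner must then divide a limited budget among the actions. Liu and Jia [1] treat this as a problem of optimal computing budget allocation (OCBA). Their central result [1, Theorem 1] says that a closed-form rule asymptotically maximizes APCS. Its proof, Eqs. (24)–(64) of [1], differentiates a Lagrangian and compares pairs of actions case by case. At Eq. (43) it also assumes $N_b\gg N_i$, where $N_b$ and $N_i$ are the budgets of the best action and of a feasible competitor.

Earlier arguments for such rules are of two types. The first approximates the stationarity conditions of APCS. It originates with Chen et al. [2] and was extended to stochastic constraints by Lee et al. [3], who already classify competitors by whether optimality or feasibility is harder to decide.

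The second type maximizes the error exponent. It was introduced by Glynn and Juneja [4] and developed for constraints in [5, 6]. Closed-form ratios are then recovered from the optimality conditions, either by assuming $N_b\gg N_i$ or by letting the number of alternatives grow [7, 8]. These last two works are the closest to our result. Li and Gao [9] give the exponents of both the closed-form and the optimal unconstrained allocations. For unconstrained Gaussian bandits with equal variances, two-sided bounds in terms of inverse squared gaps and a reduction to one scalar equation appear in [10, 11].

We take from [4] the idea of keeping only the largest error term, but we do not solve for the optimum. We bound every allocation by one summation and then evaluate the rule directly. The key observation is that the square-root formula for $N_b$ controls its own cost: if the best action adds at most a fraction $\varepsilon$ to the variance of each comparison, it adds at most a fraction $\varepsilon$ to the budget.

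This paper contributes three things, all for fixed nondegenerate Gaussian parameters.

- For at least two feasible actions, we prove the allocation theorem with its approximation error made explicit (Theorem 1). The proof needs no derivative, multiplier, or case analysis. It holds at every finite budget and does not use the no-tie hypothesis of [1].
- We show how close the true maximizers of APCS are to the rule, and we identify their exact limit (Corollary 2 and Theorem 2). The main proof does not depend on these results.
- We show that the qualifications are necessary. The statement in [1] is false if only one action is feasible. It is also false if read as exact optimality of the exponent for a fixed problem.

Section 2 sets up the problem and Section 3 contains the proofs. Section 4 gives the examples, and Section 5 concludes.

## 2 Preliminaries

We first describe the selection problem at one state, and then the rule.

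### 2.1 Selecting the best feasible action

Write the finite action set as $\mathcal A=\{b\}\cup F\cup I$. Here $b$ is the observed best feasible action, $F$ contains the other observed feasible actions, and $I$ contains the observed infeasible ones. Action $i$ has estimated value $\hat Q_i$ and estimated constraint value $\hat Q_{H,i}$, with single-observation variances $\sigma_i^2$ and $\sigma_{h,i}^2$. With constraint threshold $\eta$, put

$$
\delta_i=\hat Q_b-\hat Q_i\quad(i\in F),\qquad h_i=\frac{\sigma_{h,i}^2}{(\hat Q_{H,i}-\eta)^2}\quad(i\in\mathcal A). \tag{1}
$$

As in [1], these parameters are held fixed while the budget varies. Throughout, they are nondegenerate: the variances are positive, $\delta_i>0$, and $\hat Q_{H,i}\ne\eta$.

An *allocation of $N$* is a nonnegative real vector $y=(y_i)_{i\in\mathcal A}$ with sum $N$. Let $\Psi(t)=\Pr(Z>\sqrt t)$ for a standard Gaussian $Z$. This function is decreasing, and $\ln\Psi(t)\sim-t/2$ as $t\to\infty$. The objective of [1, Eq. (18)] is $\mathrm{APCS}(y)=1-E(y)$, where

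$$
E(y)=\sum_{i\in F}\Psi\!\left(\frac{\delta_i^2}{\sigma_i^2/y_i+\sigma_b^2/y_b}\right)+\sum_{i\in\mathcal A}\Psi\!\left(\frac{y_i}{h_i}\right). \tag{2}
$$

An argument involving a zero budget is defined to be zero, which makes it continuous. Let $E_N^*$ be the minimum of $E$ over allocations of $N$.

The sum (2) has $m=|F|+|\mathcal A|$ terms. Their smallest argument is

$$
R(y)=\min\left\{\min_{i\in F}\frac{\delta_i^2}{\sigma_i^2/y_i+\sigma_b^2/y_b},\ \min_{i\in\mathcal A}\frac{y_i}{h_i}\right\}, \tag{3}
$$

and $R(ty)=tR(y)$ for $t>0$. A sum of $m$ positive terms lies between its largest term and $m$ times that term, so

$$
\Psi(R(y))\le E(y)\le m\,\Psi(R(y)). \tag{4}
$$

### 2.2 The allocation rule

Define the weights

$$
\beta_i=\begin{cases}\max\{\sigma_i^2/\delta_i^2,\ h_i\},& i\in F,\\ h_i,& i\in I,\end{cases}
\qquad
\beta_b=\sigma_b\sqrt{\sum_{i\in F}\frac{\beta_i^2}{\sigma_i^2}}. \tag{5}
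$$

The rule of [1, Eqs. (21)–(23)] is the allocation $n=(N_i)_{i\in\mathcal A}$ given by

$$
N_i=\frac{N\beta_i}{B+\beta_b},\qquad B=\sum_{i\ne b}\beta_i. \tag{6}
$$

For $F\neq\emptyset$, we measure the assumption $N_b\gg N_i$ by

$$
\varepsilon=\max_{i\in F}\ \frac{N_i}{N_b}\,\max\left\{\frac{\sigma_b^2}{\sigma_i^2},\ \frac{h_b}{\beta_i}\right\}. \tag{7}
$$

This number does not depend on $N$. We call $\sigma_b^2/\sigma_i^2$ and $h_b/\beta_i$ the *noise ratios*.

The phrase "asymptotically maximizes" is not defined in [1]. Its weakest meaning is that $E(n)-E_N^*\to0$. A more demanding measure is the *efficiency*

$$
\rho=\liminf_{N\to\infty}\frac{\ln E(n)}{\ln E_N^*}, \tag{8}
$$

which is the fraction of the optimal error exponent that the rule attains. One may also ask whether the maximizers themselves are close to $n$. We treat all three meanings.

## 3 Methodology

### 3.1 A direct proof of the allocation theorem

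**Theorem 1.** Suppose $F\ne\emptyset$. For every $N>0$, the rule (6) satisfies

$$
\Psi\!\left(\frac NB\right)\le E_N^*\le E(n)\le m\,\Psi\!\left(\frac{N}{(1+\varepsilon)^2B}\right). \tag{9}
$$

In particular, whatever the value of $\varepsilon$, both $\mathrm{APCS}(n)$ and the maximum APCS tend to $1$ as $N\to\infty$, and

$$
(1+\varepsilon)^{-2}\le\rho\le1 .
$$

*Proof.* Let $y$ be any allocation of $N$. Dropping $\sigma_b^2/y_b$ in (3) gives

$$
\beta_iR(y)\le y_i\qquad(i\ne b). \tag{10}
$$

Summing over $i\neq b$ yields $R(y)\le N/B$.

Now consider the rule. By (7), $\sigma_b^2/\beta_b\le\varepsilon\sigma_i^2/\beta_i$ for $i\in F$, and $h_b\le\varepsilon\beta_b$. Together with (5), this gives

$$
\frac{\sigma_i^2}{\beta_i}+\frac{\sigma_b^2}{\beta_b}\le(1+\varepsilon)\delta_i^2\quad(i\in F),\qquad h_i\le(1+\varepsilon)\beta_i\quad(i\in\mathcal A). \tag{11}
$$

Thus $R(\beta)\ge1/(1+\varepsilon)$. Squaring the definition of $\beta_b$ and dividing by $\beta_b$ gives

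$$
\beta_b=\sum_{i\in F}\beta_i\,\frac{\sigma_b^2/\beta_b}{\sigma_i^2/\beta_i}\le\varepsilon B. \tag{12}
$$

Hence $R(n)=NR(\beta)/(B+\beta_b)\ge N/((1+\varepsilon)^2B)$.

Inserting the bounds on $R(y)$ and $R(n)$ in (4) proves (9). The remaining claims follow from $\ln\Psi(t)\sim-t/2$. ∎

The first part of the next corollary is the theorem of [1] in the regime assumed in its proof. The second part gives a setting in which that assumption holds automatically, namely the many-alternatives regime of [7, 8].

**Corollary 1.** Consider a family of problems with $F\neq\emptyset$.

(1) If $\max_{i\in F}N_i/N_b\to0$ and the noise ratios stay bounded, then $\rho\to1$.

(2) If all $\sigma_i$, $\delta_i$ and $h_i$ lie in a fixed compact subinterval of $(0,\infty)$, then $\rho\ge1-O(|F|^{-1/2})$.

*Proof.* In the first case $\varepsilon\to0$ by (7). In the second, the weights $\beta_i$ with $i\ne b$ are bounded above and away from zero. Hence $\beta_b$ is at least a positive constant times $|F|^{1/2}$, and $\varepsilon=O(|F|^{-1/2})$. Apply Theorem 1. ∎

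Integer budgets cause no difficulty. Rounding each $N_i$ up costs fewer than $|\mathcal A|$ extra replications and does not increase $E$.

The proof of Theorem 1 also applies when the feasibility terms are deleted from (2) and (3), with $I=\emptyset$ and $h_i=0$ in (5) and (7). This covers the classical OCBA rule [2], which [1, Eq. (75)] applies to the constraint values when no action is feasible.

### 3.2 Convergence of the maximizing allocations

We now turn from the value of APCS to its maximizers. The following lemma says that a maximizer of APCS also maximizes $R$ up to an additive constant.

**Lemma 1.** If $E(y)\le E(y')$, then $R(y)\ge R(y')-2\ln m$.

*Proof.* Since $\Psi(t)=\int_t^\infty(8\pi v)^{-1/2}e^{-v/2}\,\mathrm dv$, we have $\Psi(t+s)\le e^{-s/2}\Psi(t)$ for $s\ge0$. If $s=R(y')-R(y)>2\ln m$, then (4) gives $E(y')\le me^{-s/2}\Psi(R(y))<E(y)$, a contradiction. ∎

**Corollary 2.** Suppose $F\ne\emptyset$. Every allocation $y$ of $N$ that maximizes APCS satisfies

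$$
\sum_{i\in\mathcal A}\left|\frac{y_i}{N}-\frac{N_i}{N}\right|\le4\varepsilon+\frac{4B\ln m}{N}. \tag{13}
$$

*Proof.* Put $r=N/((1+\varepsilon)^2B)-2\ln m$. By the proof of Theorem 1 and Lemma 1, both $R(n)$ and $R(y)$ are at least $r$. By (10), $\min\{y_i,N_i\}\ge r\beta_i$ for $i\ne b$. Therefore

$$
\sum_i|y_i-N_i|=2N-2\sum_i\min\{y_i,N_i\}\le2N-2rB.
$$

Now use $(1+\varepsilon)^{-2}\ge1-2\varepsilon$. ∎

The exact limit can also be found without multipliers. The exponent-optimal allocation is known in substance from [4, 6], and a scalar parametrization is used in [10, 11]. We include a short derivation because it shows where each formula in (5) comes from.

Let $U$ be the interval of all $u$ with $0<u\le\sigma_b^2/h_b$ and $u<\delta_i^2$ for every $i\in F$. For $u\in U$, define

$$
x_b(u)=\frac{\sigma_b^2}{u},\qquad
x_i(u)=\begin{cases}\max\left\{\dfrac{\sigma_i^2}{\delta_i^2-u},\ h_i\right\},& i\in F,\\[2mm] h_i,& i\in I,\end{cases}
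\qquad S(u)=\sum_{i\in\mathcal A}x_i(u). \tag{14}
$$

The function $S$ is continuous and strictly convex, and it tends to infinity at each endpoint of $U$ that is not in $U$. It therefore has a unique minimizer $u^*$. Write $x=x(u^*)$ and $S^*=S(u^*)$.

**Theorem 2.** The following hold, whether or not $F$ is empty.

(1) If $y^{(N)}$ maximizes APCS among allocations of $N$, then $y^{(N)}/N\to x/S^*$ as $N\to\infty$.

(2) If $\theta\ge0$ and $\sigma_b^2/x_b\le\theta\sigma_i^2/x_i$ for all $i\in F$, then $\beta_i\le x_i\le(1+\theta)\beta_i$ for all $i\ne b$.

(3) If $x_b>h_b$ and $\sigma_i^2/(\delta_i^2-u^*)\ne h_i$ for all $i\in F$, then

$$
x_b=\sigma_b\sqrt{\sum_{i\in F:\ x_i>h_i}\frac{x_i^2}{\sigma_i^2}}. \tag{15}
$$

*Proof.* By (3), $R(y)\ge1$ holds exactly when $u=\sigma_b^2/y_b$ lies in $U$ and $y\ge x(u)$ coordinatewise. So $x$ is the only vector with $R\ge1$ and sum at most $S^*$. By homogeneity, the maximum of $R$ over allocations of $1$ is $1/S^*$, attained only at $x/S^*$. Lemma 1 gives

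$$
R\big(y^{(N)}/N\big)\ge\frac1{S^*}-\frac{2\ln m}{N}.
$$

By continuity, every limit point of $y^{(N)}/N$ equals $x/S^*$. Compactness proves part (1).

For part (2), $x_i\ge\beta_i$ because $u^*>0$. If $x_i=h_i$, then also $x_i\le\beta_i$. Otherwise $i\in F$ and $\delta_i^2=\sigma_i^2/x_i+u^*\le(1+\theta)\sigma_i^2/x_i$, so $x_i\le(1+\theta)\beta_i$.

Under the hypotheses of part (3), $u^*$ is interior to $U$ and $S$ is differentiable there. Hence

$$
0=S'(u^*)=-\frac{x_b^2}{\sigma_b^2}+\sum_{i\in F:\ x_i>h_i}\frac{x_i^2}{\sigma_i^2},
$$

which is (15). ∎

Part (2) recovers the ratios $\beta_i/\beta_j$ when the variance approximation of [1, Eq. (43)] is imposed on the optimum. Part (3) recovers the square-root formula, but the sum omits the competitors whose budget is set by feasibility, as in the rule of [3]. The derivation in [1] misses this restriction at its Eq. (40). There, terms tending to zero are discarded next to a multiplier that also tends to zero. Theorem 1 shows that the unrestricted sum nevertheless costs little when $\varepsilon$ is small.

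## 4 Examples

We compare the rule with explicit baselines to test the qualifications in Theorem 1. By (4) and homogeneity, $\rho\le R(n)/R(y)$ for any positive allocation $y$ of the same budget. All three examples satisfy the no-tie hypothesis of [1], since $\sigma_i^2/\delta_i^2\ne h_i$ for every $i\in F$.

### 4.1 A second feasible action is needed

Let $F=\emptyset$ and $I\ne\emptyset$. The rule gives $N_b=0$, so $\mathrm{APCS}(n)\le1/2$ for every $N$. Equal allocation gives $\mathrm{APCS}\to1$. The rule therefore fails even in the weakest sense. By Theorem 2, the correct limiting allocation is proportional to $(h_i)_{i\in\mathcal A}$.

### 4.2 Both noise ratios are needed

Let $F=\{1\}$ and $I=\emptyset$, with $\sigma_b=t>0$, $\sigma_1=h_1=h_b=1$, and $\delta_1^2=1+t^2$. Then $\beta_1=1$, $\beta_b=t$, and $\varepsilon=\max\{t,1/t\}$. Equal allocation has $R=N/2$, whereas $R(n)\le\min\{N_1,N_b\}=N/(1+\varepsilon)$. Thus

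$$
\rho\le\frac2{1+\varepsilon}.
$$

As $t\to\infty$ we have $N_b\gg N_1$, yet $\rho\to0$. As $t\to0$ we have $\sigma_b^2/N_b\ll\sigma_1^2/N_1$, and again $\rho\to0$. Neither noise ratio can be removed from (7).

### 4.3 The factor is sharp to first order

Let $F=\{1,\dots,k\}$ with $k\ge2$, let $I=\emptyset$, and let every $\sigma_i$ equal $1$. Take $h_b=1$, $(\delta_1,h_1)=(1,1/2)$, and $(\delta_i,h_i)=(2,1)$ for $2\le i\le k$. Then $\beta_i=1$ on $F$, $\beta_b=\sqrt k$, and $\varepsilon=k^{-1/2}$. The comparison with action $1$ attains the minimum in (3), so $R(n)=N/((1+\varepsilon)^2k)$.

For the baseline, give weight $2$ to actions $b$ and $1$, and weight $1$ to each of the others. This vector has $R=1$ and sum $k+3$. Together with Theorem 1, this gives

$$
\frac1{(1+\varepsilon)^2}\le\rho\le\frac{1+3\varepsilon^2}{(1+\varepsilon)^2}<1.
$$

Hence $\rho=1-2\varepsilon+O(\varepsilon^2)$. In particular, the rule misses the optimal exponent in each of these problems, however large $N_b/N_i=\sqrt k$ is.

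## 5 Conclusion

The allocation theorem of Liu and Jia follows from the inequalities (10)–(12) once its approximation is made explicit. With at least two feasible actions, their rule drives APCS to one and attains at least the fraction $(1+\varepsilon)^{-2}$ of the optimal exponent. This fraction tends to one when $N_b\gg N_i$ with bounded noise ratios, and it cannot be improved to first order.

Like the original theorem, these results concern allocation with fixed parameters. We have not treated the separate Q-learning convergence result [1, Theorem 3]. Nor do we claim an exponent for procedures that re-estimate the parameters while sampling, whose errors can decay much more slowly [12].

## References

1. Liu S W, Jia Q-S. A sampling efficient optimization method in constrained reinforcement learning for cyber-physical systems. Sci China Inf Sci, 2026, 69: 222204
2. Chen C H, Lin J, Yücesan E, et al. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. Discrete Event Dynamic Syst, 2000, 10: 251–270
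3. Lee L H, Pujowidianto N A, Li L W, et al. Approximate simulation budget allocation for selecting the best design in the presence of stochastic constraints. IEEE Trans Automat Contr, 2012, 57: 2940–2945
4. Glynn P, Juneja S. A large deviations perspective on ordinal optimization. In: Proceedings of the Winter Simulation Conference, 2004
5. Szechtman R, Yücesan E. A new perspective on feasibility determination. In: Proceedings of the Winter Simulation Conference, 2008
6. Hunter S R, Pasupathy R. Optimal sampling laws for stochastically constrained simulation optimization on finite sets. INFORMS J Comput, 2013, 25: 527–542
7. Pujowidianto N A, Hunter S R, Pasupathy R, et al. Closed-form sampling laws for stochastically constrained simulation optimization on large finite sets. In: Proceedings of the Winter Simulation Conference, 2012
8. Pasupathy R, Hunter S R, Pujowidianto N A, et al. Stochastically constrained ranking and selection via SCORE. ACM Trans Model Comput Simul, 2014, 25: Article 1
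9. Li Y, Gao S. Convergence rate analysis for optimal computing budget allocation algorithms. ArXiv:2211.14722
10. Garivier A, Kaufmann E. Optimal best arm identification with fixed confidence. In: Proceedings of the 29th Conference on Learning Theory, 2016
11. Barrier A, Garivier A, Kocák T. A non-asymptotic approach to best-arm identification for Gaussian bandits. ArXiv:2105.12978
12. Li Z, Wan Y. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. ArXiv:2611.41669
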